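# Nullcline geometry gives a short proof of the local stability criterion for feedback games with fluctuating resource availability

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise in the availability of a shared resource can damp the oscillations of a game with environmental feedback. For the noise-corrected replicator equations with an isolated interior equilibrium, Chen *et al.* determined when stronger noise favors local stability and computed the first Lyapunov coefficient at the transition. We give a shorter proof of both results in the same generality. Noise adds a quadratic term to the strategy nullcline, and one differentiation yields the criterion in factored form. At the Hopf point, Green's theorem shows that the Lyapunov coefficient is one sixteenth of the second derivative of the function that controls linear stability. This replaces the third-order normal-form calculation.

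## I. Introduction

When the users of a commons [1] modify the environment that sets their payoffs, cooperation and resource abundance can cycle indefinitely. Weitz *et al.* named this outcome the oscillating tragedy of the commons (o-TOC) [2]. Wang *et al.* showed that unbiased payoff noise contributes a deterministic term to the replicator equation [3]. Chen *et al.* combined the two models and found a criterion for noise to favor the stability of the interior fixed point [4]. Their derivation substitutes the noise-dependent fixed point into the Jacobian and regroups the terms. To classify the transition, they expand the vector field to third order, change coordinates, and apply the general formula for the Lyapunov coefficient [5].

Predator-prey theory offers a more geometric approach. Rosenzweig and MacArthur read local stability from the slope of the prey nullcline [6], and Wolkowicz gave conditions for the direction of the Hopf bifurcation in Gause-type models [7]. Closest to our viewpoint, Chan-López studies Hopf criticality through the trace along the nullcline [8]. Dulac weights with an adjustable exponent are a classical means of excluding cycles [9], and Gong *et al.* applied them to feedback games with mutation [10]. The relation between the divergence and the Lyapunov coefficients is developed by Grau and Llibre [11].

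Here we combine these ideas to reprove the theorem of Ref. [4]. We claim no novelty for the theorem or for the individual techniques. Our contribution is the short derivation, in which a single function of the cooperator fraction gives the criterion through its value and the type of bifurcation through its second derivative. No result of Ref. [4] is assumed.

## II. Methods

### A. Replicator dynamics

Let $x$ be the fraction of cooperators and $n$ the state of the environment. The barren ($i=0$) and abundant ($i=1$) environments have real payoffs $R_i,S_i,T_i,P_i$. As in Ref. [4], put $\alpha_i=R_i-T_i$, $\beta_i=S_i-P_i$, $\alpha_\Delta=\alpha_1-\alpha_0$ and $\beta_\Delta=\beta_1-\beta_0$. The payoffs enter through two affine functions,

$$
A(x)=\alpha_0x+\beta_0(1-x),\qquad D(x)=\alpha_\Delta x+\beta_\Delta(1-x).
$$

With $Z(y)=y(1-y)$, the model is

$$
\dot x=sZ(x)\left[A(x)+nD(x)-sk^2\left(x-\tfrac12\right)D(x)^2\right],\qquad
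\dot n=\gamma Z(n)(x-x^*), \tag{1}
$$

where $x^*=1/(1+\theta)$ and $\gamma=\varepsilon(1+\theta)$. The selection intensity $s$, feedback speed $\varepsilon$ and restoration rate $\theta$ are positive, and $k\ge0$ is the noise intensity. All statements below concern Eq. (1), not the finite-population process that it approximates.

We write $D^*=D(x^*)$ and use the two constants

$$
\phi=D'=\alpha_\Delta-\beta_\Delta,\qquad \delta=AD'-A'D=\alpha_1\beta_0-\alpha_0\beta_1 .
$$

Like Ref. [4], we assume $D^*\ne0$. Otherwise $\dot x$ is independent of $n$ on the line $x=x^*$, and no interior fixed point is isolated.

### B. Return map

Consider a smooth planar family whose fixed point $(x^*,n^*)$ has eigenvalues $\pm i\omega$, with $\omega>0$, at $k=k_C$. At this parameter value, the orbit starting from $(x^*+\rho,n^*)$, with $\rho>0$ small, comes back after one turn to a point $(x^*+\rho_1,n^*)$. The first Lyapunov coefficient $l_1$ is defined by

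$$
\rho_1-\rho=\frac{2\pi}{\omega}\,l_1\rho^3+O(\rho^4). \tag{2}
$$

It is the coefficient in the amplitude equation $\dot\rho=l_1\rho^3+\cdots$. The amplitude is measured along $x$, which is also the normalization of Ref. [4].

Besides stability by linearization, we use the Andronov-Hopf theorem in the following form [5,12]. Suppose that $l_1\neq0$ and that the trace $a^*$ of the Jacobian satisfies $da^*/dk\ne0$ at $k_C$. Then, for $k$ near $k_C$, a small neighborhood of the fixed point contains exactly one periodic orbit if $a^*l_1<0$, and none otherwise. This orbit attracts if $l_1<0$ (the supercritical case) and repels if $l_1>0$ (the subcritical case). We need this theorem only to interpret the sign of $l_1$, whose value we compute directly from Eq. (2).

## III. Results and discussion

### A. Fixed points

**Theorem** (Chen *et al.* [4]). *Let $s,\varepsilon,\theta>0$ and $k\ge0$, and let the payoffs be arbitrary subject to $D^*\ne0$. Define*

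$$
G_{\rm stable}=(\alpha_\Delta+\theta\beta_\Delta)\left[(3-\theta)\alpha_\Delta+(3\theta-1)\beta_\Delta\right].
$$

*(i) The only possible interior fixed point of Eq. (1) is $(x^*,n^*)$, where*

$$
n^*=-\frac{\alpha_0+\theta\beta_0}{\alpha_\Delta+\theta\beta_\Delta}
-sk^2\frac{(\theta-1)(\alpha_\Delta+\theta\beta_\Delta)}{2(1+\theta)^2}. \tag{3}
$$

*It is interior exactly when $0<n^*<1$.*

*(ii) Suppose that $0<n^*<1$. The trace of the Jacobian at the fixed point is*

$$
a^*=-sZ(x^*)\left[\frac{\delta}{D^*}+\frac{sk^2\,G_{\rm stable}}{2(1+\theta)^2}\right]. \tag{4}
$$

*If $D^*>0$, the point is a saddle. If $D^*<0$, it is asymptotically stable for $a^*<0$ and unstable for $a^*>0$. A change of stability under increasing noise therefore goes from unstable to stable if $G_{\rm stable}>0$, and the opposite way if $G_{\rm stable}<0$. For $\theta=1$, $G_{\rm stable}$ is positive.*

*(iii) Suppose that $D^*<0$ and $G_{\rm stable}\ne0$, and that $a^*=0$ and $0<n^*<1$ at some $k=k_C>0$. Then the eigenvalues cross the imaginary axis transversally at $k_C$, and*

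$$
l_1=\frac{s^2k_C^2}{16}\left[-\frac{ZZ'}{D}\phi^3+2(Z'^2-Z)\phi^2-8Z'D\phi\right]_{x=x^*}. \tag{5}
$$

*The Hopf bifurcation is supercritical if $l_1<0$ and subcritical if $l_1>0$.*

In Ref. [4], the term $-\delta/D^*$ of Eq. (4) is written out as $A'-D'A(x^*)/D^*$.

*Proof of (i) and (ii).* Wherever $D\neq0$, in particular near $x^*$, the strategy equation factors as

$$
\dot x=sZ(x)D(x)\,[n-\nu(x)],\qquad
\nu(x)=-\frac{A(x)}{D(x)}+sk^2\left(x-\tfrac12\right)D(x). \tag{6}
$$

An interior fixed point must have $x=x^*$ and $n=\nu(x^*)$, which is Eq. (3).

Since $D$ is affine, $D(x)+(x-\frac12)D'=D(2x-\frac12)$. The slope of the nullcline is therefore

$$
\nu'(x)=\frac{\delta}{D(x)^2}+sk^2D\!\left(2x-\tfrac12\right). \tag{7}
$$

On the nullcline, $\partial\dot x/\partial x$ equals

$$
a(x):=-sZD\nu'=-sZ(x)\left[\frac{\delta}{D(x)}+sk^2D(x)\,D\!\left(2x-\tfrac12\right)\right]. \tag{8}
$$

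The Jacobian at the fixed point is thus

$$
\begin{pmatrix}a(x^*)&b\\ c&0\end{pmatrix},\qquad b=sZ(x^*)D^*,\quad c=\gamma Z(n^*)>0 .
$$

Its determinant has the sign of $-D^*$ and its trace is $a^*=a(x^*)$, which gives the stability statements. Finally, $2x^*-\frac12=\frac{3-\theta}{2(1+\theta)}$, so that, factor by factor,

$$
D(x^*)\,D\!\left(2x^*-\tfrac12\right)=\frac{G_{\rm stable}}{2(1+\theta)^2}. \tag{9}
$$

This proves Eq. (4). For $\theta=1$, the left side of Eq. (9) is $(D^*)^2>0$. ∎

### B. Hopf bifurcation

*Proof of (iii).* At $k_C$ the eigenvalues are $\pm i\omega$ with $\omega=\sqrt{-bc}$, and Eq. (4) gives $da^*/dk\ne0$. Fix $k=k_C$ and put $u=x-x^*$.

Near the fixed point, introduce the positive weight

$$
w(x,n)=-\frac{h(n)}{Z(x)D(x)Z(n)},\qquad h(n)=\left(\frac{1-n}{n}\right)^{a'(x^*)/\gamma}.
$$

Then $w\dot x=s[\nu(x)-n]h(n)/Z(n)$ and $w\dot n=-\gamma u\,h(n)/[Z(x)D(x)]$. Since $\gamma h'=-a'(x^*)h/Z(n)$, we obtain

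$$
\partial_x(w\dot x)+\partial_n(w\dot n)=w\,\big[a(x)-a'(x^*)\,u\big]. \tag{10}
$$

Because $a(x^*)=0$, the bracket equals $\frac12a''(x^*)u^2+O(u^3)$.

Follow the orbit for one counterclockwise turn, from $(x^*+\rho,n^*)$ to $(x^*+\rho_1,n^*)$, and close it with the horizontal segment between these points. Let $\Omega$ be the enclosed region. No flux crosses the orbit, so Green's theorem gives

$$
\int_\rho^{\rho_1}(w\dot n)\big|_{n=n^*}\,du=\iint_\Omega w\,\big[a(x)-a'(x^*)\,u\big]\,du\,dn. \tag{11}
$$

During this turn, the orbit stays within $O(\rho^2)$ of the orbit of the linearized system. That orbit is an ellipse with semiaxes $\rho$ along $x$ and $c\rho/\omega$ along $n$, and the integral of $u^2$ over its interior is $\pi c\rho^4/(4\omega)$. Replacing $\Omega$ by this interior changes the region by an area $O(\rho^3)$, on which the integrand is $O(\rho^2)$. With $w^*=w(x^*,n^*)$, Eq. (11) therefore reads

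$$
w^*c\rho\,(\rho_1-\rho)\,[1+O(\rho)]=w^*\,\frac{a''(x^*)}{2}\,\frac{\pi c\rho^4}{4\omega}+O(\rho^5).
$$

Comparison with Eq. (2) yields

$$
\boxed{\,l_1=\frac{a''(x^*)}{16}\,}. \tag{12}
$$

Differentiating Eq. (8) twice turns this into Eq. (5), as written out in the Appendix. The last assertion follows from the Andronov-Hopf theorem. ∎

### C. Donation game

We now recover the analytical results for the three examples of Ref. [4]. In the first, the abundant environment carries a donation game with cost $r>0$, and the barren environment carries the same matrix with its rows exchanged. Then $A=r$ and $D=-2r$, so the nullcline is the straight line

$$
\nu(x)=\tfrac12-2rsk^2\left(x-\tfrac12\right).
$$

It is horizontal without noise and slopes downward for every $k>0$. Hence $a^*=-4s^2k^2r^2\theta/(1+\theta)^2$, and the fixed point is asymptotically stable for every $k>0$ at which it is interior.

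### D. Prisoner's dilemma

Take a prisoner's dilemma with $T>R>P>S$ in the abundant environment, and again exchange the rows in the barren one. Then $\delta=0$, and

$$
D(x)=-2\left[(T-R)x+(P-S)(1-x)\right]
$$

is negative on $[0,1]$. For $k>0$, the trace thus has the sign of $D(2x^*-\frac12)$.

The point $2x^*-\frac12$ lies in $[0,1]$ exactly when $\frac13\le\theta\le3$. This explains the interval found in Ref. [4]: within it, any positive noise stabilizes the fixed point as long as the point remains interior. For general $\theta$ and $k>0$, the trace is negative exactly when

$$
(3-\theta)(T-R)+(3\theta-1)(P-S)>0 .
$$

### E. Heteroclinic cycle case

The third example has $\alpha_0=2$, $\beta_0=1$ and $\alpha_1=\beta_1=-2$. Here $A=1+x$, $D=-(3+x)$ and $\delta=2$. By Eq. (7), the slope at $x^*$ vanishes when

$$
sk_C^2=\frac{4}{(3+x^*)^2(5+4x^*)}=\frac{4(\theta+1)^3}{(3\theta+4)^2(5\theta+9)}.
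$$

At this noise level, the first term of $\nu(x^*)$ lies in $(\frac13,\frac12)$ and the second has modulus below $\frac2{15}$. The fixed point is therefore interior for every $\theta>0$. Equation (5) gives

$$
\frac{16\,l_1}{s^2k_C^2}=-2(1-2x^*)(11+6x^*)-\frac{7x^*(1-x^*)}{3+x^*}
=\frac{-66\theta^3-131\theta^2+47\theta+136}{(\theta+1)^2(3\theta+4)}.
$$

Both expressions agree with Ref. [4].

### F. Mechanism and discussion

Equation (6) shows that noise acts only by adding the term $sk^2(x-\frac12)D(x)$ to the nullcline. By Eq. (9), the condition $G_{\rm stable}>0$ says that $D$ has the same sign at $x^*$ and at $2x^*-\frac12$. When $D^*<0$, this means that the added term slopes downward at $x^*$.

The original derivation of the linear criterion is already elementary. The gain there is that the Jacobian's trace is obtained without substituting $n^*$, and the two factors of $G_{\rm stable}$ appear without any expansion or regrouping.

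The larger gain concerns the bifurcation. The weight $w$ removes the $n$-dependence from the bracket in Eq. (10), and its exponent cancels the term linear in $u$. The first surviving term is then $\frac12a''(x^*)u^2$. This makes the two-variable cubic expansion, the change of coordinates and the general formula for $l_1$ unnecessary. It also shows why $l_1$ is independent of the feedback speed: $\varepsilon$ does not occur in $a(x)$.

## IV. Conclusion

For arbitrary payoffs with $D^*\neq0$, we have derived the local stability criterion of Chen *et al.* from the strategy nullcline. When the fixed point is interior and $D^*<0$, the function $a(x)$ of Eq. (8) describes the transition. Its value at $x^*$ decides linear stability. At a transversal loss or gain of stability, the Hopf bifurcation is supercritical if $a''(x^*)<0$ and subcritical if $a''(x^*)>0$.

## Appendix: Explicit form of the first Lyapunov coefficient

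Write Eq. (8) as $a=-sZq$, where $q=\delta/D+sk^2DE$ and $E(x)=D(2x-\frac12)=D-\frac12\phi Z'$. Note that $E'=2\phi$. At $x=x^*$ and $k=k_C$ we have $q=0$, that is, $\delta=-sk^2D^2E$. At this point, therefore,

$$
q'=-\frac{\delta\phi}{D^2}+sk^2\phi\,(E+2D)=sk^2\phi\,(4D-\phi Z'),
$$

$$
q''=\frac{2\delta\phi^2}{D^3}+4sk^2\phi^2=sk^2\phi^2\left(2+\frac{\phi Z'}{D}\right).
$$

Substitution into $16\,l_1=a''=-s(2Z'q'+Zq'')$ gives Eq. (5).
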